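# Existence of minimizers for transformed Schatten-1 regularization: a sharp tail criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed Schatten-1 (TS1) regularization replaces the rank by a bounded concave function of the singular values. Its theory describes minimizers and limit points, although a bounded penalty does not guarantee that either exists. This paper determines which bounded concave penalties of finite slope give solvable models. If the penalty approaches its supremum at no power rate, then the constrained and regularized models are solvable for every linear operator and all feasible data. If it does so at a power rate, as TS1, SCAD and MCP do, then almost every large sampling mask has an open set of data, of infinite measure, on which neither model has a solution. For these data a whole sublevel set is free of stationary points, and the thresholding iteration started there diverges. Finally, we exhibit bounded penalties, uniformly as close to TS1 as desired, whose thresholding iteration converges from every starting point with no assumption on the operator or the data.

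**Keywords** Low-rank matrix recovery · Transformed Schatten-1 penalty · Existence of minimizers · Random masks

## 1 Introduction

Recovering a low-rank matrix $X\in\mathbb R^{m\times n}$ from linear measurements $\mathcal A(X)=b$ is a basic task in image inpainting and collaborative filtering. A common approach replaces the rank by

$$T(X)=\sum_{i=1}^{N}\rho(\sigma_i(X)),\qquad N=\min(m,n),$$

and solves either the constrained problem

$$\min_X\ T(X)\quad\text{s.t.}\quad \mathcal A(X)=b \tag{1}$$

or its regularized form

$$\min_X\ F(X)=\tfrac12\|\mathcal A(X)-b\|^2+\lambda T(X). \tag{2}$$

The TS1 penalty of Zhang, Yin and Xin [2] is $\rho_a(t)=(a+1)t/(a+t)$, with $a>0$. Wang et al. [1] study the minimizers of (1) and (2) for this penalty and propose an accelerated thresholding algorithm. The proofs of their Theorems 4 and 5 pass from a bound on the objective to a bound on the matrices. However, $T\le(a+1)N$ everywhere, so this inference is not available. This raises a prior question: *do the TS1 models have solutions, and which property of a bounded penalty decides this?*

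For vectors, least squares with the SCAD, MCP or capped-$\ell_1$ penalty always has a minimizer [3]. For matrices, Mazumder, Saldana and Weng [4] note that boundedness of the iterates is unclear, and they obtain limit points under an additional condition. The statistical analysis of TS1 in [5] imposes a box constraint.

Under a rank constraint, examples of unattained infima were given by Gillis and Glineur [6] and by Tanner, Thompson and Vary [7]. The example of [6] adapts to TS1. The completions of $\left(\begin{smallmatrix}?&1\\1&0\end{smallmatrix}\right)$ have singular values $\sigma$ and $1/\sigma$, so

$$\frac{T(X)}{a+1}=1+\frac{(1-a^2)\sigma}{(a+\sigma)(a\sigma+1)}.$$

For $a<1$ the infimum is not attained. This example is fragile, since replacing the zero by any other number restores a solution. Failure on open sets of data is known for real tensor approximation [8], whereas complex best low-rank approximations exist almost always [9]. These works do not settle the penalized problems (1) and (2), nor the behaviour of a typical mask.

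We show that the answer depends only on the tail $\eta(t)=\sup\rho-\rho(t)$. The results are the following.

1. If $\eta(t)$ is not $O(t^{-\gamma})$ for any $\gamma>0$, then (1) and (2) are always solvable, and the regularization path stays bounded as $\lambda\to0$ (Theorem 1).
2. Otherwise, both problems are unsolvable on an open set of data, for every mask with a simple combinatorial property (Theorem 2). Random masks have this property with probability tending to one (Corollary 2).
3. For analytic penalties with a slowly varying tail, the thresholding iteration always converges, although the objective need not be coercive (Theorem 3). An arbitrarily small change of TS1 has this property.

Section 2 collects background. Section 3 proves the two solvability theorems, and Sect. 4 treats the iteration. Section 5 applies the results to random masks, and Sect. 6 concludes.

## 2 Background

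### 2.1 Bounded penalties and stationary points

Vectors carry the Euclidean norm, matrices the Frobenius norm, and linear maps the operator norm.

**Definition 1** A function $\rho:[0,\infty)\to[0,\infty)$ is *admissible* if it is bounded and concave, $\rho(0)=0$, and $L=\lim_{t\downarrow0}\rho(t)/t\in(0,\infty)$. Put $\rho_\infty=\sup\rho$ and $\eta=\rho_\infty-\rho$. We say that $\rho$ has a *power tail* if $\eta(t)=O(t^{-\gamma})$ as $t\to\infty$ for some $\gamma>0$.

An admissible $\rho$ is nondecreasing and $L$-Lipschitz, so $T$ is Lipschitz. The TS1, SCAD, MCP and capped-$\ell_1$ penalties are admissible and have power tails with $\gamma=1$.

We regard (1) as the case $\lambda=0$ and always assume that it is feasible. Let $H=F/\lambda$ if $\lambda>0$. If $\lambda=0$, let $H=T$ on the feasible set and $H=+\infty$ elsewhere.

Let $\partial$ denote the limiting subdifferential. A matrix $X$ is *stationary* if there is a vector $y$ with

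$$\mathcal A^*(y)\in\partial T(X),\qquad b-\mathcal A(X)=\lambda y. \tag{3}$$

Every local minimizer is stationary, and $\partial T$ has a closed graph. By the formula of Lewis and Sendov [10], each element of $\partial T(X)$ has the form

$$U\operatorname{Diag}(\omega)V^T,\quad\text{where } X=U\operatorname{Diag}(\sigma(X))V^T\text{ is an SVD}. \tag{4}$$

Here $|\omega_i|\le L$, and $\omega_i$ lies between the one-sided derivatives of $\rho$ at $\sigma_i$ whenever $\sigma_i>0$.

### 2.2 The thresholding iteration

For $\lambda>0$ and $\tau>\|\mathcal A\|^2$, the basic iteration of [1, 2] is

$$X_{k+1}\in\operatorname{prox}_{\frac\lambda\tau T}\Big(X_k-\tfrac1\tau\mathcal A^*(\mathcal A(X_k)-b)\Big). \tag{5}$$

Put $E_{k+1}=(\mathcal A^*\mathcal A-\tau I)(X_{k+1}-X_k)$. The definition of the proximal map gives $E_{k+1}\in\partial F(X_{k+1})$ and

$$F(X_k)-F(X_{k+1})\ge\tfrac{\tau-\|\mathcal A\|^2}{2}\|X_{k+1}-X_k\|^2,\qquad \|E_{k+1}\|\le\tau\|X_{k+1}-X_k\|. \tag{6}$$

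Hence the steps tend to zero, and every accumulation point is stationary.

### 2.3 Definable sets

"Definable" will mean globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact intervals. It is closed under first-order definitions. We use three standard facts.

- **(D1)** A definable family of nonempty sets has a definable selection [11].
- **(D2)** For small $u>0$, a definable function $f(u)$ is either identically zero or a convergent Puiseux series $cu^\alpha+\cdots$, with $c\neq0$ and $\alpha\in\mathbb Q$ [11, 12]. In the second case $uf'(u)/f(u)\to\alpha$.
- **(D3)** If $F$ is definable on every ball, then it has the Kurdyka–Łojasiewicz property [13], and every bounded sequence generated by (5) converges [14].

## 3 Solvability of problem (1) and problem (2)

### 3.1 Penalties without a power tail

**Theorem 1** *Let $\rho$ be admissible without a power tail. For all $\mathcal A$, $b$ and $\lambda\ge0$, every minimizing sequence of $H$ is bounded. Thus (1) and (2) have solutions. Moreover, if $X_k$ solves (2) with $\lambda=\lambda_k\to0$, then $\{X_k\}$ is bounded and its accumulation points solve (1).*

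*Proof* Suppose that a minimizing sequence is unbounded. After passing to a subsequence, its images under $\mathcal A$ converge to some $w^*$, its first $r\ge1$ singular values tend to infinity, and the others converge to finite limits $\sigma_i^*$. Let $\varphi(w)=\|w-b\|^2/(2\lambda)$, or $\varphi=0$ if $\lambda=0$. Then

$$\inf H=\varphi(w^*)+r\rho_\infty+\sum_{i>r}\rho(\sigma_i^*).$$

For large $t$, define

$$D(t)=\min\Big\{\|\mathcal A(X)-w^*\|+\sum_{i>r}|\sigma_i(X)-\sigma_i^*|\ :\ H(X)<\infty,\ \sigma_1(X)\le t\Big\}.$$

The function $D$ is semialgebraic and nonincreasing, and the minimizing sequence shows that it tends to zero. By (D2), $D(t)=O(t^{-\gamma})$ for some $\gamma>0$. A matrix $X$ attaining $D(t)$ satisfies

$$\inf H\le H(X)\le\inf H+C\,D(t)-r\eta(t),$$

because $\varphi$ is locally Lipschitz and $\rho$ is Lipschitz. Hence $\eta(t)=O(t^{-\gamma})$, a contradiction.

For the last claim, let $T^*$ be the optimal value of (1). Then $T(X_k)\le T^*$ and $\|\mathcal A(X_k)-b\|^2\le2\lambda_kT^*$. The projections of $X_k$ onto the feasible set are therefore within $o(1)$ of $X_k$. They form a minimizing sequence for (1), and the first claim applies. □

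### 3.2 A cusp in the set of rank-two data

For the rest of this section, $\mathcal A=\mathcal P_\Omega$ is the restriction to a mask $\Omega\subset[m]\times[n]$. Let $\Omega_i$ be the set of columns observed in row $i$.

**Definition 2** The mask is *$k$-rich* if $n\ge k$, every $\Omega_i$ has at least two elements, and the following holds. For every set $K$ of $k$ columns and every $K'\subset K$, at least two rows satisfy $\Omega_i\cap K=K'$.

Fix an integer $q\ge3$ and a $(4q+18)$-rich mask. We construct a diverging family $Y(s,\theta)$ of rank-two matrices whose observed entries converge as $s\to0$. The observations will force a relation $\delta_3^2\approx\delta_2^3$, and hence $\delta_2>0$. That a real cusp can be the nearest point for an open set of data is pointed out in [9]. Our task is to create such a cusp at infinity and to prevent the uncontrolled rows of $\Omega$ from smoothing it.

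**Columns.** The set of *levels* is

$$\mathcal L=\{8,10,15\}\cup\{6,12,\dots,6q\}.$$

A *step* $e=(l,l')$, of length $l'-l$, is one of the following pairs.

| Length | Steps |
|---|---|
| 2 | $(6,8),\ (8,10),\ (10,12)$ |
| 3 | $(12,15),\ (15,18)$ |
| 6 | $(6,12),\ (12,18),\ \dots,\ (6q-6,6q)$ |

Label $4q+15$ columns, called *large*, as follows:

- two columns $A_l,A_l'$ of level $l$, for each $l\in\mathcal L$;
- two columns $B_e,B_e'$ of level $l'$, for each step $e=(l,l')$;
- one column $B_*$ of level 6.

All other columns are *ordinary* and have level 0. Two of them are designated *base columns*. We write $l_j$ for the level of column $j$.

The large columns are divided into *groups*. Each $A_l$ and each $A_l'$ forms a group by itself. For $g\in\{2,3,6\}$, the groups $\mathcal G_g$ and $\mathcal G_g'$ consist of the $B_e$ and the $B_e'$, respectively, with $e$ of length $g$. The column $B_*$ is added to $\mathcal G_6$.

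The *triangles* are the triple $(B_*;A_6,A_6')$ and, for each step $e=(l,l')$, the triples

$$(A_l;B_e,B_e')\quad\text{and}\quad(B_e;A_{l'},A_{l'}').$$

Assign a vector $v_j\in\mathbb R^2$ to each column. The base columns receive $(1,0)^T$ and $(0,1)^T$. The vectors of the other ordinary columns are free parameters. Each group $\mathcal G$ has a slope $p(\mathcal G)$, subject only to

$$p(\mathcal G_g')=p(\mathcal G_g)+\delta_g,\qquad \delta_g=d_gs^g,\qquad d_2=1.$$

For a large column $j$ whose group has slope $p_j$, set

$$v_j=(t_j,\ p_jt_j+\beta_j)^T,\qquad t_j=z_js^{-l_j}. \tag{7}$$

The reference values of the parameters are $z_j=d_3=d_6=1$ and $\beta_j=-1$. The remaining reference values are chosen so that the ordinary vectors, together with the vectors $(1,p(\mathcal G))^T$ of all groups other than $\mathcal G_2',\mathcal G_3',\mathcal G_6'$, are pairwise linearly independent.

**Rows.** Richness provides the following rows. Rows with different roles are distinct, since they observe different sets of large columns.

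- Each group has a *guide row*. It observes both base columns and, among the large columns, exactly that group. As the only exception, the guide row of $\mathcal G_6'$ also observes $B_*$.
- Each triangle has two *triangle rows*. Among the large columns they observe exactly that triangle.
- A *frame row* is any row that observes both base columns and no large column. Every ordinary column is observed by at least two frame rows.

Let $\theta$ collect all parameters other than $s$, including the row parameters introduced below. Let $\theta_0$ be its reference value. Denote by $\mathcal E$ the ring of analytic germs $f$ at $(0,\theta_0)$ with $\partial_sf(0,\theta)\equiv0$. It contains $s^h$ for every integer $h\ge0$ except $h=1$. Its units are its elements that do not vanish at $(0,\theta_0)$.

Write $[j,k]=\det(v_j,v_k)$. The levels were spaced to obtain the following lemma.

**Lemma 1** *For $j\ne k$, the determinant $[j,k]$ is $s^{-l_j-h_{jk}}$ times a unit of $\mathcal E$, where $h_{jk}\ge0$ is an integer. For fixed $j$, no two of the numbers $h_{jk}$ differ by exactly one.*

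*Proof* The entries of $s^{l_j}v_j$ lie in $\mathcal E$. If $s^{l_j}v_j$ and $s^{l_k}v_k$ are independent at $(0,\theta_0)$, then $h_{jk}=l_k$. Otherwise both columns are large, and

$$[j,k]=t_jt_k(p_k-p_j)+t_j\beta_k-t_k\beta_j.$$

There are two cases.

Suppose first that $j\in\mathcal G_g$ and $k\in\mathcal G_g'$. Then

$$s^{l_j+l_k-g}[j,k]=z_jz_kd_g+s^{l_k-g}z_j\beta_k-s^{l_j-g}z_k\beta_j.$$

The exponents on the right belong to $\mathcal L$, except that $l_j-g=0$ for $j=B_*$. The right side is thus a unit, with value 1 or 2 at $(0,\theta_0)$. Both $h_{jk}=l_k-g$ and $h_{kj}=l_j-g$ belong to $\mathcal L\cup\{0\}$.

Suppose next that $j$ and $k$ lie in the same group. Their levels differ by at least two, and $[j,k]=t_j\beta_k-t_k\beta_j$. The first claim follows with $h_{jk}=\max(l_k-l_j,0)$. This number lies in $\{0,2,4\}$ if $g=2$, in $\{0,3\}$ if $g=3$, and in $\mathcal L\cup\{0\}$ if $g=6$.

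For fixed $j$, the numbers $h_{jk}$ therefore all lie in $\mathcal L\cup\{0,2,4\}$ or all lie in $\mathcal L\cup\{0,3\}$. Neither set contains consecutive integers. □

We now assign a row vector $u_i$ to each row. The guide row of $\mathcal G$ receives

$$u_i=\kappa_i(-p(\mathcal G),1), \tag{8}$$

where the parameter $\kappa_i$ has reference value 1. For any other row, choose *pivots* $j,k\in\Omega_i$ that maximize the pole order of $[j,k]$ at $s=0$. Define $u_i$ by

$$u_iv_j=\xi_i,\qquad u_iv_k=\xi_i',$$

where $\xi_i,\xi_i'$ are parameters.

In a triangle $(j;k,k')$, all three determinants have pole order $l_j+l_k$. This exceeds the order of any pair in a triangle row that involves an ordinary column. We may therefore take $k,k'$ as the pivots of both triangle rows, and we give them the reference values $(\xi,\xi')=(1,0)$ and $(0,1)$. For a frame row $i$, choose the reference values so that $u_i=(1,i)$. For all remaining rows, choose zero.

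Finally, put

$$Y(s,\theta)=(u_iv_j)_{i,j},\qquad \Phi=\mathcal P_\Omega(Y).$$

**Lemma 2** *The matrix $s^{6q}Y$ extends analytically to $(0,\theta_0)$ and has rank two there. Every entry of $\Phi$ belongs to $\mathcal E$.*

*Proof* By Lemma 1, $v_j/[j,k]$ and $v_k/[j,k]$ are analytic. Hence every $u_i$ is analytic, and so is $s^{6q}Y$. Two frame rows and the columns $A_{6q},A_{6q}'$ give a nonzero minor of $s^{6q}Y$ at $(0,\theta_0)$.

The observed entries of a guide row are of the form $\kappa_i\beta_j$, or $\kappa_i(\beta_{B_*}-d_6z_{B_*})$, or a product of (8) with an ordinary vector. All of these lie in $\mathcal E$.

Consider any other row, with pivots $j,k$, and a further column $c\in\Omega_i$. Cramer's rule gives

$$u_iv_c=\frac{[c,k]}{[j,k]}\,\xi_i+\frac{[j,c]}{[j,k]}\,\xi_i'.$$

The two coefficients are units times $s^{h_{kj}-h_{kc}}$ and $s^{h_{jk}-h_{jc}}$. The exponents are nonnegative by the choice of pivots, and they differ from 1 by Lemma 1. □

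Let $b_0=\Phi(0,\theta_0)$. On two frame rows and the base columns, $b_0$ contains a fully observed invertible $2\times2$ block. The next lemma shows that our family contains every rank-two matrix with data near $b_0$.

**Lemma 3** *There is an analytic map $\Psi$ near $b_0$ with $\Psi(\Phi(s,\theta))=(s^2,\theta)$. Every matrix $X$ of rank at most two, with $w=\mathcal P_\Omega(X)$ sufficiently close to $b_0$, equals $Y(s,\theta)$ for some $s\ne0$ and $\theta$ satisfying $(s^2,\theta)=\Psi(w)$.*

*Proof* The invertible block gives a unique factorization $X=(u_iv_j)$ in which the base columns have their prescribed vectors. Call a quantity *readable* if, for all such $X$, it equals a fixed analytic function of $w$ near $b_0$. Its value at $b_0$ can be computed along $Y(s,\theta_0)$ as $s\to0$. We shrink the neighbourhood of $b_0$ finitely many times below.

The vectors of the frame and guide rows are observed in the base columns, so they are readable. Each ordinary vector is then readable from two frame rows.

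Define $\kappa_i$ and $p(\mathcal G)$ by (8), and put $\delta_g=p(\mathcal G_g')-p(\mathcal G_g)$. Define $t_j$ and $\beta_j$ by the first equation in (7). The guide rows show that $\kappa_i$, $p(\mathcal G)$, $\delta_g$, $\beta_j$ and $\delta_6t_{B_*}$ are readable. At $b_0$ we have $\delta_g=0$ and $\delta_6t_{B_*}=1$. Hence $1/t_{B_*}$ is readable and vanishes at $b_0$.

Write $x\simeq x'$ if $x$ and $x'$ are nonzero and $x/x'$ is readable with a nonzero value at $b_0$. Consider a triangle $(j;k,k')$. Its two rows show that

$$v_j=\alpha v_k+\alpha'v_{k'}$$

with readable $\alpha$ and $\alpha'$. Both are nonzero at $b_0$, because the three determinants have equal pole orders along $Y(s,\theta_0)$.

Assume that $1/t_j$ is readable and vanishes at $b_0$. Multiplying the last identity by $(-p_{k'},1)$ gives

$$\alpha\,(p_k-p_{k'})\frac{t_k}{t_j}=p_j-p_{k'}+\frac{\beta_j-\alpha\beta_k-\alpha'\beta_{k'}}{t_j}.$$

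The right side is readable and nonzero at $b_0$. The same argument applies with $k$ and $k'$ exchanged, so

$$t_k\simeq t_{k'}\simeq\frac{t_j}{p_k-p_{k'}}. \tag{9}$$

In particular, $1/t_k$ and $1/t_{k'}$ are readable and vanish at $b_0$. By induction starting from $B_*$, relation (9) holds for every triangle.

For a step $(l,l')$ of length $g$, its two triangles give $t_{A_{l'}}\simeq t_{A_l}/\delta_g$. Compare the two routes from level 6 to level 12, and then the two routes from level 12 to level 18. This yields

$$\delta_2^3\simeq\delta_6\simeq\delta_3^2.$$

The corresponding ratios equal 1 at $b_0$. Therefore $\delta_2>0$.

Set $s=\operatorname{sign}(\delta_3)\sqrt{\delta_2}$. Then

$$d_3=\delta_3/s^3=(\delta_3^2/\delta_2^3)^{1/2}\quad\text{and}\quad d_6=\delta_6/\delta_2^3$$

are readable. By (9) and $t_{B_*}\simeq1/\delta_6$, every $z_j=t_js^{l_j}$ is readable as well. The parameters $\xi_i,\xi_i'$ are entries of $w$.

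Thus $(s^2,\theta)$ is an analytic function $\Psi(w)$, and $X=Y(s,\theta)$. Applied to $Y(s,\theta)$, the procedure returns the original parameters. This proves the identity for $\Psi$ when $s\neq0$, and continuity extends it to $s=0$. □

### 3.3 Penalties with a power tail

**Theorem 2** *Let $\rho$ be admissible with $\eta(t)=O(t^{-\gamma})$. Let $q\ge\max\{3,1/(3\gamma)\}$ be an integer, and let $\Omega$ be $(4q+18)$-rich. For every $\Lambda>0$ there are an open set $\mathcal O\subset\mathbb R^\Omega$ of infinite Lebesgue measure and a number $H_0$ such that, for all $b\in\mathcal O$ and $\lambda\in[0,\Lambda]$:*

1. *the set $S=\{X:H(X)<H_0\}$ is nonempty and contains no stationary point;*
2. *the infimum of $H$ is not attained;*
3. *if $\lambda>0$, every sequence (5) started in $S$ satisfies $\|X_k\|\to\infty$.*

*For TS1 with any $a>0$, and for SCAD and MCP, every 30-rich mask qualifies.*

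*Proof* Claims 2 and 3 follow from claim 1. Indeed, a minimizer, or an accumulation point of such a sequence, would be a stationary point in $S$. We prove claim 1 in four steps. Constants denoted $c$, $C$ or $O(1)$ are independent of $M$, $b$, $\lambda$ and $X$.

*Step 1: choice of the data.* By Lemma 2, the linear map

$$J(s,\theta)=\Big[\tfrac1{2s}\partial_s\Phi,\ \ \partial_\theta\Phi\Big]$$

depends analytically on $(s,\theta)$. Put $J_0=J(0,\theta_0)$, and let $\nu$ be its first column. Lemma 3 gives $D\Psi(b_0)J_0=I$. Hence there is $c_0>0$ with $\|J_0\zeta\|\ge c_0\|\zeta\|$ for all $\zeta$.

Let $\varepsilon=c_0/(16\sqrt N)$. Choose a compact box $\mathcal N$ centred at $(0,\theta_0)$ on which $s^{6q}Y$ is analytic, $|s|\le1$, $\|J-J_0\|\le\varepsilon$, and $\sigma_2(s^{6q}Y)\ge c$.

Choose $x_0>0$ so that the one-sided derivatives of $\rho$ are at least $L/2$ on $(0,x_0]$. Choose $\mu>0$ with $L\sqrt N(\|\nu\|+\varepsilon)\mu<\rho(x_0)/2$. For a large $M_0$, define

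$$H_0=2\rho_\infty+\tfrac12\rho(x_0),\qquad \mathcal O=\bigcup_{M\ge M_0}\{b:\|b-Mb_0+\mu\nu\|<\varepsilon\mu\}.$$

The set $\mathcal O$ is open, and it has infinite measure because $b_0\ne0$. Fix $b\in\mathcal O$ and a corresponding $M$.

The matrix

$$MY(s,\theta_0)+\mathcal P_\Omega^*\big(b-M\Phi(s,\theta_0)\big)$$

fits $b$ exactly. Its first summand has rank two, so Weyl's inequalities bound its penalty by

$$2\rho_\infty+L\sqrt N\,\|b-M\Phi(s,\theta_0)\|.$$

This is less than $H_0$ for small $s\neq0$. Thus $S$ is nonempty.

*Step 2: localization.* Suppose that $X\in S$ is stationary. Take $y$ as in (3), and write $\mathcal P_\Omega^*(y)=U\operatorname{Diag}(\omega)V^T$ as in (4). Using this SVD, split $X=X'+Z$, where $X'$ consists of the two leading terms.

Since $H(X)<H_0$ and $\lambda\le\Lambda$, we have $\mathcal P_\Omega(X)=Mb_0+O(1)$. The invertible block of $b_0$ gives $\sigma_2(X)\ge cM$. For large $M_0$, it follows that

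$$\rho(\sigma_3)<\tfrac12\rho(x_0)+2\eta(cM)\le\rho(x_0).$$

Hence $\sigma_3<x_0$, and $w=\mathcal P_\Omega(X')$ equals $Mb_0+O(1)$. After increasing $M_0$, Lemma 3 gives

$$X'=MY(s,\theta),\qquad (s,\theta)\in\mathcal N,\quad s\ne0.$$

Put $\zeta=-(\mu+Ms^2,\ M(\theta-\theta_0))$. Because $\mu$ and $Ms^2$ have the same sign,

$$\|\zeta\|\ge\mu\quad\text{and}\quad\|\zeta\|\ge M\|(s^2,\theta-\theta_0)\|.$$

Moreover,

$$\Phi(s,\theta)-b_0=\Big(\int_0^1J\big(\sqrt u\,s,\ \theta_0+u(\theta-\theta_0)\big)\,du\Big)(s^2,\theta-\theta_0).$$

These facts give $\|b-w-J_0\zeta\|\le2\varepsilon\|\zeta\|$. Consequently,

$$\|b-w\|\ge\tfrac{c_0}2\|\zeta\|,\qquad \|b-w-J(s,\theta)\zeta\|\le3\varepsilon\|\zeta\|. \tag{10}$$

*Step 3: the multiplier correlates with $b-w$.* By (3), $b-w=\lambda y+\mathcal P_\Omega(Z)$. We have $\|y\|=\|\omega\|\le L\sqrt N$. Also, $\omega_i\ge L/2$ whenever $i\ge3$ and $\sigma_i>0$. Therefore

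$$\langle y,b-w\rangle\ge\lambda\|y\|^2+\tfrac L2\|Z\|\ge\frac{\|y\|\,\|b-w\|}{2\sqrt N}\ge4\varepsilon\|y\|\,\|\zeta\|. \tag{11}$$

If $Z\neq0$, then $\|y\|\ge L/2$. If $Z=0$, then $\lambda\|y\|=\|b-w\|\ge c_0\mu/2$. In either case,

$$\|y\|\ge\min\{L/2,\ c_0\mu/(2\Lambda)\}. \tag{12}$$

*Step 4: the multiplier is almost orthogonal to the tangent directions.* Let

$$\dot Y=\Big[\tfrac1{2s}\partial_sY,\ \ \partial_\theta Y\Big]\zeta.$$

Then $\mathcal P_\Omega(\dot Y)=J(s,\theta)\zeta$, and Lemma 2 gives $\|\dot Y\|\le C|s|^{-6q-2}\|\zeta\|$. Since $\dot Y$ is tangent to the rank-two matrices at $X'/M$, we have $(U^T\dot YV)_{ii}=0$ for $i\ge3$.

For $i=1,2$, concavity and the power tail give

$$0\le\omega_i\le\frac{2\eta(\sigma_i/2)}{\sigma_i}\le C\big(M|s|^{-6q}\big)^{-1-\gamma}.$$

Using $6q\gamma\ge2$, we obtain

$$|\langle y,J(s,\theta)\zeta\rangle|\le CM^{-1-\gamma}|s|^{6q\gamma-2}\|\zeta\|\le CM^{-1-\gamma}\|\zeta\|.$$

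Together with (10) and (11), this yields $\varepsilon\|y\|\le CM^{-1-\gamma}$. For large $M_0$, that contradicts (12). □

**Remark 1** Richness was used only to supply the guide, triangle and frame rows, and two observations in every row. For $q=3$, we may keep just 18 guide rows, 30 triangle rows and two frame rows, on the 27 large columns and the two base columns. This gives an explicit $50\times29$ mask for which Theorem 2 holds for TS1, SCAD and MCP.

**Remark 2** Claim 3 also covers the momentum scheme of [1], run with fixed $a$ and $\lambda$, exact proximal steps, and $\tau>\|\mathcal A\|^2$. That scheme applies (5) at a point whose objective value is at most $F(X_k)$. By (6), it does not increase $F$, and its accumulation points are stationary.

## 4 A modified penalty and its convergence analysis

Theorem 1 concerns minimizing sequences. An iteration could still escape to infinity at a higher objective value, and we now exclude this for slowly varying tails. The quantity $\|X\|\,\|E\|$ in the proof is familiar from the theory of asymptotic critical values [15]. Here $F$ need not be definable at infinity. The main step is to remove the tail from $F$ and treat its derivative as an error term.

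**Theorem 3** *Let $\rho$ be admissible and analytic on a neighbourhood of $[0,\infty)$. Assume that $\eta>0$ and*

$$t\rho'(t)/\eta(t)\to0\qquad(t\to\infty). \tag{13}$$

*Then, for all $\mathcal A$, $b$, $\lambda>0$ and $\tau>\|\mathcal A\|^2$, and for every starting point, the sequence (5) converges to a stationary point of (2).*

*Proof* By (D3), it suffices to prove boundedness. Suppose that $\{X_k\}$ is unbounded, and let $F_\infty=\lim F(X_k)$.

*Step 1: a subsequence with very small subgradients.* Let $k_j$ be the first index with $\|X_k\|\ge2^j$. Put

$$\phi_j=F(X_{k_j})-F_\infty,\qquad \psi_j=\phi_j+\eta(2^j).$$

By (13), $\eta(2t)/\eta(t)\to1$. The positive nonincreasing sequence $\psi_j\ge\eta(2^j)$ therefore cannot decay geometrically, so $\limsup\psi_{j+1}/\psi_j=1$. Along a subsequence of indices $j$,

$$\phi_j-\phi_{j+1}\le\psi_j-\psi_{j+1}=o(\psi_{j+1}). \tag{14}$$

The steps eventually have length at most one. For large $j$, let $k'$ be the last index before $k_{j+1}$ with $\|X_{k'}\|\le2^j+1$. Then $k'\ge k_j$. The path from $X_{k'}$ to $X_{k_{j+1}}$ has length at least $2^{j-1}$, and

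$$2^j\le\|X_k\|\le2^{j+2}\qquad(k'<k\le k_{j+1}).$$

By (6), each step decreases $F$ by at least $c\|E_k\|\,\|X_k-X_{k-1}\|$. Hence some $k$ in this range satisfies

$$\|X_k\|\,\|E_k\|\le C(\phi_j-\phi_{j+1}).$$

For this $k$ we have $F(X_k)-F_\infty\ge\phi_{j+1}$ and $\eta(\sigma_1(X_k))\ge\frac12\eta(2^{j+1})$. In view of (14), there is a subsequence with $\|X_k\|\to\infty$ and

$$\|X_k\|\,\|E_k\|=o\big(F(X_k)-F_\infty+\eta(\sigma_1(X_k))\big). \tag{15}$$

*Step 2: removal of the tail.* Pass to a further subsequence on which $\sigma_1,\dots,\sigma_r\to\infty$, while the other singular values are at most some $K$. Define

$$G(X)=\tfrac12\|\mathcal A(X)-b\|^2+\lambda\sum_{i>r}\rho(\sigma_i(X))+\lambda r\rho_\infty-F_\infty.$$

Equivalently, $G=F-F_\infty+\lambda\sum_{i\le r}\eta(\sigma_i)$. Along the subsequence, $G>0$ and $G\to0$.

By (4), each $E_k$ has the form

$$E=\mathcal A^*(\mathcal A(X)-b)+\lambda U\operatorname{Diag}(\omega)V^T \tag{16}$$

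with $X=X_k$. Since $F(X_k)\ge F_\infty$, relations (13) and (15) show that

$$Q:=\frac{\|X\|\,\|E\|+\sum_{i\le r}\sigma_i|\omega_i|}{G(X)}\longrightarrow0$$

along the subsequence.

Now consider all tuples $(X,U,V,\omega)$ such that:

- $X=U\operatorname{Diag}(\sigma(X))V^T$ is an SVD, and $G(X)>0$;
- $\sigma_i\le K$ for $i>r$;
- $\omega_i=\rho'(\sigma_i)$ whenever $i>r$ and $\sigma_i>0$.

No condition is imposed on $\omega_1,\dots,\omega_r$, and $E$ is defined by (16). Only the restriction of $\rho$ to $[0,K]$ enters. Hence this set of tuples is definable, as are the functions $G$ and $Q$ on it. We have shown that $\inf(G+Q)=0$. By (D1), there is a definable curve of tuples, indexed by small $u>0$, on which $G+Q<u$.

*Step 3: differentiation along the curve.* By (D2), the curve is smooth for small $u$, and each $\sigma_i$ is either positive or identically zero. In addition, $u\|\dot X\|\le C\|X\|$ and $u|\dot\sigma_i|\le C\sigma_i$, where the dot denotes $d/du$.

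Orthogonality of $U$ and $V$ gives $\dot\sigma_i=(U^T\dot XV)_{ii}$. Hence

$$\dot G=\langle E,\dot X\rangle-\lambda\sum_{i\le r}\omega_i\dot\sigma_i,$$

and so $u|\dot G|/G\le CQ\to0$. On the other hand, $G>0$ and $G\to0$. By (D2), $u\dot G/G$ has a positive limit. This contradiction proves boundedness. □

**Corollary 1** *For $a>0$ and $0<\epsilon\le1$, let*

$$\rho_{a,\epsilon}(t)=(1-\epsilon)\rho_a(t)+\epsilon\,\rho_a(\log(1+t)).$$

*This penalty has the same supremum and the same slope at zero as $\rho_a$, and $|\rho_{a,\epsilon}-\rho_a|\le\epsilon(a+1)$. The conclusions of Theorems 1 and 3 hold for it.*

*Proof* The function is analytic, bounded and concave, and the comparisons with $\rho_a$ are immediate. Its tail is of order $1/\log t$, while $t\rho_{a,\epsilon}'(t)=O(1/\log^2t)$. □

## 5 Inpainting with random masks

The random masks in the experiments of [1] retain half of the pixels. We consider the model in which each entry of an $n\times n$ matrix is retained independently with a fixed probability $\pi\in(0,1)$.

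**Corollary 2** *Let $\rho$ be admissible. Exactly one of the following alternatives holds.*

1. *The penalty has no power tail. Problems (1) and (2) are then solvable for every operator, all feasible data and every $\lambda>0$.*
2. *The penalty has a power tail. Then, with probability $1-O(e^{-cn})$, where $c>0$ depends on $\rho$ and $\pi$, the random mask has the following property. For every $\Lambda>0$, there is an open set of data of infinite measure on which neither (1), nor (2) with any $\lambda\le\Lambda$, has a solution.*

*Proof* The first alternative is Theorem 1. For the second, let $k=4q+18$ as in Theorem 2, and put $\pi_0=\min(\pi,1-\pi)$. Among $n$ independent trials with success probability at least $x$, fewer than two succeed with probability at most $n(1-x)^{n-1}$. For $n\ge k$, the mask therefore fails to be $k$-rich with probability at most

$$n^2(1-\pi)^{n-1}+(2n)^k\,n\,(1-\pi_0^k)^{n-1}.$$

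Theorem 2 now applies. □

In particular, there is no intermediate class of admissible penalties. If the model is solvable for almost all data on every mask, then it is solvable for all feasible data and every operator.

On a 30-rich mask, independent Gaussian noise of any positive variance places the observations in $\mathcal O$ with positive probability, whatever the underlying image. The TS1 estimator (2) is then undefined with positive probability, for every fixed $a$ and $\lambda$.

These statements are qualitative. The union bound is useful only for very large $n$, and the probability of $\mathcal O$ under a given noise model may be very small. There is also no conflict with recovery theorems that assume restricted isometry, which an incomplete mask does not satisfy.

## 6 Conclusion and future work

Among bounded concave penalties of finite slope, solvability is decided by whether the tail decays at a power rate. TS1, SCAD and MCP have power tails, and their models fail on open sets of data for almost every large mask. An arbitrarily small logarithmic tail restores the existence of solutions, the boundedness of the regularization path and the convergence of the thresholding iteration.

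Two questions remain open here. Theorem 2 gives divergence from an open set of starting points, but it does not address the zero initialization used in [1]. Theorem 3 covers the basic iteration (5), and we do not know whether it extends to the momentum scheme.
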